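# The Price of Every Merit Function in Federated Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fairness of exposure in federated linear contextual bandits, where each agent must select actions in proportion to its own merit function. Solanki, Jain and Gujar bounded the fairness regret when merits are Lipschitz and bounded away from zero. We determine how far that guarantee can be improved and extended. For every profile of nondecreasing merit functions and every number of scheduled communication rounds, we prove a lower bound and match it within one logarithmic factor. The lower bound uses two actions, and the upper bound allows any number.

With $m$ agents in dimension $d$, exponential merit $e^{\eta\mu}$ has per-agent regret $\tilde\Theta(\eta\sqrt{dT/m})$, and reaching it takes about $dm$ communication rounds. Proportional merit, given a floor on the average merit, has regret $\tilde\Theta((d/m)^{1/3}T^{2/3})$ and takes about $d\sqrt m$ rounds. The rates persist under differential privacy once $T$ exceeds a polynomial threshold. We also construct an instance on which Fed-FairX-LinUCB has linear regret for a time exponential in $\eta$.

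## 1 Introduction

In a *contextual bandit* problem, a learner repeatedly chooses among actions described by feature vectors. In crowdsourcing the actions are workers, and a requester who only maximizes reward may leave most of them without work. *Fairness of exposure* [2] asks instead that each worker be chosen with probability proportional to a *merit* $f(\mu)$ of their mean reward $\mu$. *Fairness regret* is the accumulated distance from this policy.

Solanki, Jain and Gujar [1] introduced a *federated* version, in which $m$ agents share a reward model but have their own merit functions. They assume that merits are $L$-Lipschitz and at least $\gamma>0$. Their algorithm Fed-FairX-LinUCB communicates $\tilde O(md^2)$ times on a fixed schedule. For large $T$, its regret per agent is $\tilde O((L/\gamma)\,d\sqrt{T/m})$.

This leaves open the two merit functions that appear in [1] itself. The experiments use $e^{\eta\mu}$ with $\eta=10$, for which $L/\gamma$ is exponential in $\eta$. The motivating example assigns tasks in proportion to speed, for which $\gamma=0$ unless speeds are bounded below. Since the merit function expresses what an agent considers fair, one would like to know the cost of each choice, in both regret and communication.

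Our contributions are as follows.

1. We prove a lower bound for every profile of nondecreasing merit functions and every communication schedule (Theorem 1).
2. We match it within a factor $O(\log(mT))$, with no dependence on the number of actions (Theorem 2).
3. We identify exactly which merits admit sublinear regret and which have a $\sqrt T$ rate. We also show that $md$ communication rounds suffice for all merits (Corollary 1).
4. We attain the same bound with differentially private messages for long horizons (Theorem 3).
5. We show that the exponential loss in [1] is incurred by the algorithm, so no sharper analysis can remove it (Theorem 4).

## 2 Related Work

**Federated Bandits.** Amani et al. [3] bound from below the number of bits needed for optimal reward regret. Han et al. [4] prove lower bounds for batched learning by showing fresh directions in different batches. We use their device. Our agents can also learn locally between synchronizations, and they may explore on each other's behalf.

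**Privacy.** Federated differential privacy is due to Dubey and Pentland [5]. Zhou and Chowdhury [6] require privacy of the messages themselves, and we adopt their notion. Zhou [7] makes the cost of privacy additive for reward regret by downweighting samples and adding noise in the geometry of the regression. Our private variant borrows this idea.

**Fairness in Bandits.** For one agent, Wang et al. [2] prove fairness regret $\tilde O(Ld\sqrt T/\gamma)$, and Bayesian regret $\tilde O(L\sqrt{dT}/\gamma)$ under a Gaussian prior. Their lower bounds use merit functions that change with $T$, so they do not give the rate for a fixed merit. Sharma et al. [8] prove a $T^{2/3}$ lower bound in a different, combinatorial model.

Exponential merit also arises in KL-regularized bandits. By Pinsker's inequality, the bound of Zhao et al. [9] gives fairness regret $\tilde O(\eta d\sqrt T)$ for i.i.d. contexts. Later work treats the multi-armed case [10] and greedy sampling [11]. These results concern one learner and one family of merits.

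**Tools.** Our complexity measure is in the spirit of the modulus of continuity [12] and the decision-estimation coefficient [13]. Charging regret to squared prediction error follows SquareCB [14]. Keeping a set of samples chosen independently of their rewards goes back to Auer [15]. Our probing step resembles the warm-up used for generalized linear bandits [16].

## 3 Model Preliminaries

### 3.1 Setting and Notations

The agents are $M=[m]$, and $T\ge d\ge2$. In round $t$, agent $i$ sees a finite *pool* of contexts $x_t^i(a)\in\mathbb R^d$ of norm at most one. It draws an action from a policy $\pi_t^i$. It then observes the mean $\mu_a=\theta^*\cdot x_t^i(a)$ of that action plus independent, centered, 1-sub-Gaussian noise.

We assume $\|\theta^*\|_2\le\sqrt d$. All means lie in a known interval $J$, which is $[0,1]$ or $[-1,1]$. The pools are unknown and arbitrary, but fixed in advance.

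Agent $i$ has a nondecreasing, nonconstant merit function $f_i:J\to[0,\infty)$ and a *floor* $\Gamma_i\in[0,f_i(1)/2]$. Both are public. Each of its pools has average merit that is positive and at least $\Gamma_i$. The choice $\Gamma_i=0$ only ensures that the fair policy
$$\pi^i_{*,t}(a)=\frac{f_i(\mu_a)}{\sum_{a'}f_i(\mu_{a'})}$$
is defined. We write $F_i=f_i+\Gamma_i$.

Agents may exchange arbitrary messages at $R\le T-1$ times between rounds. As in [1], these times are fixed in advance. They divide the horizon into *epochs*.

**Definition 1 (Fairness regret).** Let
$$FR=\frac1m\sum_{i\in M}\sum_{t=1}^T\|\pi_t^i-\pi^i_{*,t}\|_1 .$$
The minimax regret $FR^*$ is the infimum, over algorithms with at most $R$ communication times, of the supremum of $\mathbb E\,FR$ over instances.

Throughout, $D=d\ln(1+mT)$ and $\|x\|_X^2=x^\top Xx$. The letter $C$ denotes an absolute constant that may change between lines.

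### 3.2 Why go beyond minimum merit?

Take $f(\mu)=\mu$ and two workers. One has mean $1$, and the other has mean $0$ or $\Delta$. Telling these cases apart takes about $\Delta^{-2}$ tasks, all of them unfair if the mean is $0$. Failing to tell them apart costs about $\Delta T$. Balancing suggests regret $T^{2/3}$. Thus the cost of a merit function depends both on how fast it changes and on how much exposure it gives where it changes.

### 3.3 The price of a merit function

**Definition 2.** For $\lambda>0$, let $\alpha_i(\lambda)\in[0,1]$ be the least nonnegative number such that
$$f_i(v)-f_i(u)\le\alpha_i(\lambda)F_i(v)+\lambda f_i(v)(v-u)^2\qquad\text{for all }u\le v\text{ in }J.\tag{1}$$
For nonempty $S\subseteq M$ and real $n>0$, put
$$\Phi_S(n)=\inf_{\lambda>0}\Big\{\lambda+n\sum_{i\in S}\alpha_i(\lambda)\Big\},\qquad \Phi_i=\Phi_{\{i\}} .$$

The function $\alpha_i$ is nonincreasing, and $\Phi_S(n)$ is nondecreasing in $S$ and $n$. One can read $\Phi_S(n)$ as what the group $S$ pays to learn one coordinate in $n$ rounds. The minimax rate will be
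$$\boxed{\ \Psi=\frac dm\Big[\Phi_M\Big(\frac Td\Big)+\sum_{i\in M}\Phi_i\Big(\frac T{d+R}\Big)\Big].\ }$$
The first term is the cost of learning together. The second is the cost of learning alone until the next synchronization.

### 3.4 Privacy requirements

A *record* consists of one pool and the rewards that its actions would give.

**Definition 3 (following [6]).** An algorithm is $(\epsilon,\delta)$-private if $\mathbb P(E)\le e^\epsilon\mathbb P'(E)+\delta$ whenever two inputs differ in one record of an agent $i$. Here $E$ is any event determined by all messages and the actions of all other agents.

For these neighboring inputs, this implies the requirement of [1, 5], which concerns the actions of one other agent.

**Goal:** Determine $FR^*$ for all merit functions, and attain it privately.

## 4 Multi-Agent Algorithms for Arbitrary Merit Functions

There are two difficulties. With a steep merit, one underestimated action among very many can deserve most of the exposure. With a vanishing merit, agents must explore deliberately, at a rate that depends on whether others can help.

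### 4.1 Fed-FairX-Probe

The basic routine stores samples $(z,y)$, some of which are marked as *probes*. It maintains
$$A=\tfrac1dI+\sum_{\text{probes}}zz^\top,\quad\bar\theta=A^{-1}\sum_{\text{probes}}zy,\qquad V=I+\sum_{\text{all}}zz^\top,\quad\hat\theta=V^{-1}\sum_{\text{all}}zy.$$
Note that $V\succeq A$. Let $\bar\mu_a$ and $\hat\mu_a$ be the projections onto $J$ of $\bar\theta\cdot x(a)$ and $\hat\theta\cdot x(a)$. Each call has a *charge* $c$, which is known before acting.

> **Algorithm 1: PLAY$(\lambda)$, called by agent $i$.** Use the first case that applies.
>
> 1. *Skip.* If $\alpha_i(\lambda)>1/4$, play uniformly and store nothing. Here $c=0$.
> 2. *Probe.* If $\lambda>1$ and some context has $\lambda\|x\|^2_{A^{-1}}>1$, play the first such action. Store the probe $(sx,sy)$, where $s=(\sqrt\lambda\,\|x\|_{A^{-1}})^{-1}<1$. Here $c=1$.
> 3. *Serve.* Draw from $\pi(a)\propto f_i(\hat\mu_a)+\alpha_i(\lambda)F_i(\bar\mu_a)$ and store $(x,y)$. Here $c=\lambda\sum_a\pi(a)\|x(a)\|^2_{V^{-1}}$.

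**Communication Protocol.** If $R+1<d$, agents never communicate, and agent $i$ runs PLAY$(2\Phi_i(T/D))$ alone. Otherwise they synchronize every $n=\lceil T/(R+1)\rceil$ rounds and run the following.

> **Algorithm 2: Fed-FairX-Probe.** Set $\lambda=2\Phi_M(T/D)$, $\lambda_i=2\Phi_i(n)$ and $r_i=\alpha_i(\lambda_i)$.
>
> 1. Keep one *shared* copy of PLAY$(\lambda)$. Its new samples are merged into its state only at synchronizations.
> 2. Agent $i$ also keeps a *local* copy of PLAY$(\lambda_i)$, updated after each call. The copies never exchange samples.
> 3. In each round, agent $i$ computes the charge $c$ of the shared copy and draws a uniform coin $U\in[0,1]$. It calls the shared copy if $Uc\le r_i$, and its local copy otherwise.

Step 3 limits how much the agents spend on an outdated shared state. It also ensures that an agent who needs its local copy is, in expectation, supplying information to the shared one.

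### 4.2 Priv-FairX-Probe

Only the shared copy changes. It uses noisy versions $\tilde A,\tilde V$ of its matrices, and estimates computed from noisy sums. Let $\Lambda=\ln(mT/\delta)$ and $B=3\sqrt\Lambda$.

For each shared sample of the current epoch, put $z'=\sqrt\lambda\,\tilde A^{-1/2}z$, and let $y'$ be $y/B$ truncated to $[-1,1]$. Each agent sends $\sum z'z'^\top$ and $\sum z'y'$, once over its probes and once over all its shared samples. It adds independent Gaussian noise of standard deviation $4\sqrt{2\ln(2/\delta)}/\epsilon$ to every entry.

Receivers symmetrize the matrices, undo the scaling, and add the results to their running totals. If a total is not positive definite, the identity is used in its place.

## 5 Theoretical Analysis

Lemma 1 collects the consequences of Definition 2. Lemma 2 converts prediction error into fairness regret, and Lemma 3 bounds the prediction error of outdated estimates. Together they give the upper bound. Lemma 4 gives the cost of one unknown bit, and the lower bound uses it once for each coordinate. All proofs are in the Appendix.

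### 5.1 Regret Analysis

We drop the index $i$ when only one agent is involved.

**Lemma 1.** Let $u\le v$ lie in $J$, and write $\Delta=v-u$ and $\alpha=\alpha(\lambda)$.

- (a) For integers $k\ge1$, $\alpha(\lambda/k)\le k\alpha$. Also $\alpha>0$.
- (b) $f(v)-f(u)\le2\alpha F(v)+\lambda\Delta^2\big(2f(u)+4\alpha F(v)\big)$.
- (c) If $\alpha\le1/4$, then $F(v)\le F(u)\exp(1+4\sqrt{\alpha\lambda}\,\Delta)$. In particular, $F>0$ on $J$.
- (d) $\Phi_S(kn)\le k\Phi_S(n)$ for real $k\ge1$, and $\Phi_i(n)\ge\alpha_i(1)\sqrt n$ for $n\ge1$.
- (e) The choice $\lambda=2\Phi_S(n)$ satisfies $n\sum_{i\in S}\alpha_i(\lambda)\le\lambda$.
- (f) $\sum_i\Phi_i(n/m)\le\Phi_M(n)\le\sum_i\Phi_i(n)$.

**Lemma 2 (Instantaneous regret).** Let $\nu_a=F(\mu_a)/\sum_{a'}F(\mu_{a'})$. Whatever the predictions $\hat\mu_a,\bar\mu_a\in J$, a Serve call satisfies
$$\|\pi-\pi_*\|_1\le C\alpha(\lambda)\sum_a\nu_a e^{2\sqrt\lambda|\bar\mu_a-\mu_a|}+C\lambda\sum_a\pi(a)(\hat\mu_a-\mu_a)^2 .$$

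The weights $\nu_a$ do not depend on the data. This is why no union bound over actions is needed.

**Lemma 3 (Batched regression).** Suppose at most $mT$ samples with $\|z\|_2\le1$ arrive in batches, where $z=0$ stands for no sample. Given the past, suppose the vectors $z$ of a batch are independent. Given these vectors too, suppose the residuals $y-\theta^*\cdot z$ are independent and centered, with variance at most one.

Compute $V,\hat\theta$ from the earlier batches. If in each batch $\sum\|z\|^2_{V^{-1}}$ has conditional expectation at most $H$, then over all batches
$$\mathbb E\sum\|z\|^2_{V^{-1}}\le(2+H)D,\qquad\mathbb E\sum\big(z\cdot(\hat\theta-\theta^*)\big)^2\le2(2+H)D .$$
The first assertion also holds for the probes with $A$ in place of $V$, provided each has $\|z\|_{A^{-1}}\le1$.

**Lemma 4 (One hidden bit).** Let $\theta^*=(1,\sigma_1,\dots,\sigma_{d-1})$ with $\sigma_j=\pm1$, in the basis $e_0,\dots,e_{d-1}$. Consider a block of $n$ consecutive rounds before which no context uses coordinate $j$. Suppose the agents in $S$ hear nothing from outside $S$ during the block.

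Then there is a distribution of two-action pools for $S$, supported on coordinates $0,j$ and independent of $\sigma$, with the following property. For every algorithm, the expected total regret of $S$ in the block, averaged over $\sigma_j=\pm1$, is at least $\Phi_S(n)/200$. The noise is standard Gaussian.

**Theorem 1 (Lower bound).** For all merit functions, floors and $m,d,T,R$ as in Section 3.1,
$$FR^*\ge\Psi/1600 .$$
Two actions suffice.

**Theorem 2 (Matching upper bound).** On every instance, with any number of actions, Fed-FairX-Probe satisfies
$$\mathbb E\,FR\le C\ln(1+mT)\,\Psi .$$

**Corollary 1.**

- (i) If $R\ge md$, then $\Psi\le2(d/m)\Phi_M(T/d)$. So $md$ rounds are as good as communicating after every round, up to the logarithmic factor.
- (ii) For fixed $m,d,R$, we have $FR^*=o(T)$ if and only if every $F_i$ is continuous and strictly positive on $J$.
- (iii) For fixed $m,d,R$, we have $\Psi=O(\sqrt T)$ if and only if $\sqrt{f_i}$ is Lipschitz for each agent with $\Gamma_i>0$, and $\ln f_i$ is Lipschitz for each agent with $\Gamma_i=0$.

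### 5.2 Privacy Guarantees

**Theorem 3.** Let $0<\epsilon<1$ and $0<\delta\le1/2$. Suppose $\Phi_M(T/D)\ge C_0(mRd\Lambda)^3/\epsilon^2$ for a large enough absolute constant $C_0$. Then Priv-FairX-Probe is $(\epsilon,\delta)$-private and satisfies the bound of Theorem 2.

By Lemma 1(d), for fixed merits the condition holds once $T$ exceeds a polynomial in $m,R,d,1/\epsilon$ and $\ln(1/\delta)$. By Corollary 1(i), one may take $R\le md$. Theorem 1 applies to private algorithms too, so beyond this threshold $\Psi$ is also the private minimax rate, up to the logarithm.

## 6 Analysis of Examples

### 6.1 Merit Functions

**Proposition 1.**

(a) *Exponential merit.* Let $f_i(\mu)=e^{\eta_i\mu}$ with $\eta_i\ge1$ and $\Gamma_i=0$. If $T\ge(d+R)\max_i\eta_i^2$, then
$$\Psi\asymp\frac{\sqrt{dT}}m\Big(\|\eta\|_2+\|\eta\|_1\sqrt{\frac d{d+R}}\Big).$$
The upper bound holds for every $T$.

(b) *Power merit.* Let $f_i(\mu)=\mu^p$ on $[0,1]$ with $p>0$ and $\Gamma_i=1/2$. Put $\kappa=\max\{\frac2{2+p},\frac12\}$. Then, with constants depending on $p$,
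$$\Psi\asymp d^{1-\kappa}T^\kappa\Big(m^{\kappa-1}+\Big(\frac d{d+R}\Big)^\kappa\Big).$$

(c) *Lipschitz merit.* Let all merits be $L$-Lipschitz with floor $\Gamma$, and let $R\ge md$. If $f_i\ge\gamma>0$, then $\Psi\le CL\sqrt{dT/(m\gamma(\gamma+\Gamma))}$. If $\Gamma>0$, then $\Psi\le C(d/m)^{1/3}(LT/\Gamma)^{2/3}$, with no minimum merit.

### 6.2 Baseline

In Fed-FairX-LinUCB, each agent runs ridge regression on the synchronized data and its own later data. Within a confidence ellipsoid of radius $\sqrt{\beta_t}$, it picks the parameter whose fair policy has the largest predicted reward. It then plays that fair policy.

This rule can be *pessimistic* about below-average actions, because removing their exposure raises the average reward. We allow any nondecreasing $\beta_t\ge1$ that is at least the ridge parameter. This covers the usual radii, which are logarithmic in $t$.

**Theorem 4.** Let $J=[-1,1]$ and $\omega=1/(14\sqrt m)$. Even with noiseless rewards, Fed-FairX-LinUCB has instances with the following regret.

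- (a) For $f(\mu)=e^{\eta\mu}$: $\ \mathbb E\,FR\ge T/2-76\beta_T$ for all $T\le e^{\omega\eta}/(12m)$.
- (b) For $f(\mu)=\max\{\mu+\frac12+\omega,0\}$, with floor $1/4$ and two actions: $\ \mathbb E\,FR\ge2\omega T-74\beta_T$ for all $T$.

For fixed $m$ and $d$, our algorithm has regret $\tilde O(\eta\sqrt T)$ in case (a) and $\tilde O(T^{2/3})$ in case (b).

### 6.3 Inferences

Up to logarithms, the examples give the following for a common merit function.

| Merit | Guarantee in [1] | Optimal regret per agent | $d+R$ needed |
|---|---|---|---|
| $e^{\eta\mu}$ | $e^{\Theta(\eta)}d\sqrt{T/m}$ | $\eta\sqrt{dT/m}$ | $dm$ |
| $\mu^p,\ p\ge2$ | none | $\sqrt{dT/m}$ | $dm$ |
| $\mu^p,\ p<2$ | none | $(d/m)^{\frac p{2+p}}\,T^{\frac2{2+p}}$ | $dm^{p/2}$ |

- Under the assumptions of [1], regret improves by a factor $\sqrt d$ and communication by a factor $d$. Exponential merit shows that no further polynomial gain holds across that class.
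- The merit function determines the exponent of $T$, the gain from collaboration and the communication needed to obtain that gain.
- A minimum merit is not necessary for a $\sqrt T$ rate, as $f(\mu)=\mu^2$ with a floor shows.
- Our results concern expected regret, with contexts and schedules fixed in advance. We do not close the logarithmic gap or determine the private rate below the threshold of Theorem 3.

## References

[1] S. Solanki, S. Jain, S. Gujar. Fairness and privacy guarantees in federated contextual bandits. arXiv:2402.03531.

[2] L. Wang, Y. Bai, W. Sun, T. Joachims. Fairness of exposure in stochastic bandits. ICML 2021.

[3] S. Amani, T. Lattimore, A. György, L. Yang. Distributed contextual linear bandits with minimax optimal communication cost. arXiv:2205.13170.

[4] Y. Han et al. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.

[5] A. Dubey, A. Pentland. Differentially-private federated linear bandits. NeurIPS 2020.

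[6] X. Zhou, S. R. Chowdhury. On differentially private federated linear contextual bandits. arXiv:2302.13945.

[7] X. Zhou. A simple weighted regression for private linear contextual bandits. arXiv:2612.04644.

[8] S. Sharma, S. Jain, S. Dhamal. Meritocratic fairness via K-Shapley values in budgeted combinatorial bandits with full-bandit feedback. arXiv:2605.00762.

[9] H. Zhao, C. Ye, W. Xiong, Q. Gu, T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. ICML 2025.

[10] K. Ji, Q. Zhao, H. Zhao, Q. Di, Q. Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.

[11] Z. Wang, H. Hong, H. Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.

[12] D. Donoho, R. Liu. Geometrizing rates of convergence, II. Annals of Statistics, 1991.

[13] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

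[14] D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML 2020.

[15] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

[16] A. Sawarni, N. Das, S. Barman, G. Sinha. Generalized linear bandits with limited adaptivity. NeurIPS 2024.

[17] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

[18] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. 2014.

# Appendix

## Proofs

### Proof of Lemma 1

In (b) and (c) we may assume $\Delta>0$.

(a) Cut $[u,v]$ into $k$ equal parts, apply (1) to each, and use monotonicity. This gives
$$f(v)-f(u)\le k\alpha F(v)+(\lambda/k)f(v)\Delta^2,\tag{2}$$
so $\alpha(\lambda/k)\le k\alpha$. Since $f$ is nonconstant, $\alpha(\lambda/k)>0$ for large $k$. Hence $\alpha>0$.

(b) Take $k=\lceil2\lambda\Delta^2\rceil$ in (2). The last term is at most $\frac12(f(v)-f(u))+\lambda\Delta^2f(u)$. Rearrange and use $k\le1+2\lambda\Delta^2$.

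(c) Cut $[u,v]$ into $k=\lceil\Delta\sqrt{\lambda/\alpha}\rceil$ equal parts. On each part $[u',v']$, (1) gives $F(u')\ge(1-2\alpha)F(v')\ge e^{-4\alpha}F(v')$. Finally, $4\alpha k\le1+4\sqrt{\alpha\lambda}\,\Delta$.

(d) The first claim is immediate from the definition. For $\lambda\le1$ we have $n\alpha(\lambda)\ge n\alpha(1)$. For $\lambda>1$, part (a) with $k=\lceil\lambda\rceil$ gives $\alpha(\lambda)\ge\alpha(1)/(2\lambda)$, so $\lambda+n\alpha(\lambda)\ge\sqrt{2n\alpha(1)}$. Both bounds are at least $\alpha(1)\sqrt n$. The two claims together show that $\Phi_S>0$ everywhere.

(e) Some $\lambda'$ has $\lambda'+n\sum_S\alpha_i(\lambda')\le2\Phi_S(n)=\lambda$. Then $\lambda'\le\lambda$, and each $\alpha_i$ is nonincreasing.

(f) By (a), $\Phi_i(n/m)\le\lambda/m+(n/m)\alpha_i(\lambda/m)\le\lambda/m+n\alpha_i(\lambda)$. Sum over $i$ and take the infimum. For the second inequality, given $\lambda_1,\dots,\lambda_m$, use $\lambda=\max_i\lambda_i$. ∎

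### Proof of Lemma 2

Write $\alpha=\alpha(\lambda)\le1/4$ and
$$g_a=f(\hat\mu_a)+\alpha F(\bar\mu_a),\quad\Delta_a=|\hat\mu_a-\mu_a|,\quad\xi_a=|\bar\mu_a-\mu_a|,\quad E_a=e^{2\sqrt\lambda\,\xi_a}\ge1 .$$
By Lemma 1(c), $\alpha F(\bar\mu_a)\le e\,\alpha F(\mu_a)E_a$. We bound $|f(\hat\mu_a)-f(\mu_a)|$ in three cases.

- Suppose $\hat\mu_a\ge\mu_a$. Then (1) gives the bound $\alpha g_a+\alpha\Gamma+\lambda\Delta_a^2g_a$.
- Suppose $\hat\mu_a<\mu_a$ and $\alpha\lambda\xi_a^2\le1$. Lemma 1(c) gives $\alpha F(\mu_a)\le e^5\alpha F(\bar\mu_a)\le e^5g_a$. Lemma 1(b) then gives the bound $2\alpha F(\mu_a)+(2+4e^5)\lambda\Delta_a^2g_a$.
- Suppose $\hat\mu_a<\mu_a$ and $\alpha\lambda\xi_a^2>1$. The difference is at most $F(\mu_a)\le\alpha\lambda\xi_a^2F(\mu_a)\le\alpha F(\mu_a)E_a$.

Since $\Gamma\le F(\mu_a)$, in every case
$$|g_a-f(\mu_a)|\le C\big(\alpha F(\mu_a)E_a+\alpha g_a+\lambda\Delta_a^2g_a\big).\tag{3}$$
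Let $G=\sum_ag_a$ and $Z=\sum_af(\mu_a)$. The triangle inequality, applied with either normalizer, gives
$$\|\pi-\pi_*\|_1\le\frac{2\sum_a|g_a-f(\mu_a)|}{\max\{G,Z\}} .$$
The floor implies $\sum_aF(\mu_a)\le2Z$. Sum (3) over $a$, dividing the first term by $Z$ and the other two by $G$. The middle term contributes $C\alpha\le C\alpha\sum_a\nu_aE_a$, and the claim follows. ∎

### Proof of Lemma 3

Condition on the past and consider one batch. Let $\ell_s=\|z_s\|^2_{V^{-1}}\le1$ and $\ell=\sum_s\ell_s$. If $h_s\ge0$ is a function of $z_s$, independence and Jensen's inequality give
$$\mathbb E\frac{h_s}{1+\ell}\ge\mathbb E\frac{h_s}{2+\sum_{s'\ne s}\ell_{s'}}\ge\frac{\mathbb Eh_s}{2+H}.\tag{4}$$
Let $V_+$ be the updated matrix and $\Xi=\ln(\det V_+/\det V)$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we have $\Xi\ge\ln(1+\ell)\ge\ell/(1+\ell)$. By the AM-GM inequality for eigenvalues, the values $\Xi$ sum to at most $D$ over all batches. Taking $h_s=\ell_s$ in (4) proves the first bound.

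The same argument applies to $A$, whose total determinant ratio is at most $(\operatorname{tr}A)^d\le(1+mT)^d$.

For the second bound, let $e=\hat\theta-\theta^*$ and $Q=\|e\|_V^2$. Initially $Q\le d$. Let $Z$ have rows $z_s^\top$, and let $\zeta$ be the vector of residuals. Then $V_+e_+=Ve+Z^\top\zeta$. Given $Z$, the cross term has mean zero, so
$$\mathbb E[Q_+\mid Z]\le e^\top VV_+^{-1}Ve+\operatorname{tr}(V_+^{-1}Z^\top Z).$$
By the Woodbury identity, the first term equals
$$Q-(Ze)^\top(I+ZV^{-1}Z^\top)^{-1}Ze\ \le\ Q-\frac{\|Ze\|_2^2}{1+\ell}.$$
The second term equals $\operatorname{tr}(I-V_+^{-1}V)$, which is at most $\Xi$ because $1-x\le-\ln x$. Summing over batches gives $\mathbb E\sum\|Ze\|_2^2/(1+\ell)\le d+D\le2D$. Now apply (4) with $h_s=(z_s\cdot e)^2$. ∎

### Proof of Lemma 4

Put $\lambda=\Phi_S(n)/2$. The definition of $\Phi_S$ gives $n\sum_{i\in S}\alpha_i(\lambda)\ge\lambda$.

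*A hard pool for each agent.* Fix an agent. We find $u<v$ and $w$ in $J$ such that, with $\Delta=v-u$ and $h=1-f(u)/f(v)$,
$$\lambda\Delta^2\le h,\qquad f(w)\ge\max\{f(v),2\Gamma\},\qquad\frac{f(v)-f(u)}{f(w)}\ge\frac{\alpha(\lambda)}8.\tag{5}$$
By minimality of $\alpha(\lambda)$, some pair has $f(v)-f(u)-\lambda f(v)\Delta^2>\alpha(\lambda)F(v)/2$. If $f(v)\ge2\Gamma$, take $w=v$. Otherwise take any $w$ with $2\Gamma\le f(w)\le4\Gamma$. In both cases $f(w)\le4F(v)$, and (5) follows.

If no such $w$ exists, then $f$ jumps from below $2\Gamma$ to above $4\Gamma$, since $f(1)\ge2\Gamma$. Replace $u,v$ by points on the two sides of this jump with $\lambda\Delta^2\le1/2$, and take $w=v$. Then $h\ge1/2$, and (5) holds again.

The hard pool has a *test* context $\frac{u+v}2e_0+\frac{v-u}2e_j$ and a second context $we_0$. Both have norm at most one, and the average merit is at least $f(w)/2\ge\Gamma$. The test action has mean $u$ if $\sigma_j=-1$ and mean $v$ if $\sigma_j=1$. Call its fair probabilities $p^-$ and $p^+$. Their difference is
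$$g=\frac{f(w)\,(f(v)-f(u))}{(f(v)+f(w))(f(u)+f(w))}.$$
By (5), $g\ge\alpha(\lambda)/32$ and $g\ge p^+h/2$. Hence
$$\lambda\Delta^2\le1,\qquad\lambda\Delta^2p^-\le2g.\tag{6}$$

*The distribution.* Choose $q\in(0,1]$ with $qn\sum_{i\in S}g_i=\lambda/32$. Independently in each round of the block, agent $i\in S$ gets its hard pool with probability $q$. Otherwise it gets the idle pool $(e_0,e_0)$.

*Information.* Fix the other signs. Let $P^\pm$ be the joint law, under $\sigma_j=\pm1$, of the algorithm's random seeds, the whole history before the block, and the observations of $S$ in the block. Let $\rho^\pm$ be the expected regret of $S$ in the block.

On a hard pool, let $p_t^i$ be the probability given to the test action, so that the regret is $2|p_t^i-p_i^\pm|$. Only test rewards depend on $\sigma_j$. The chain rule and (6) give
$$\mathrm{KL}(P^-\|P^+)\le\sum_{t,i}\frac{\Delta_i^2}2\,\mathbb E^-\Big[\mathbf 1_{\rm hard}\big(p_i^-+|p_t^i-p_i^-|\big)\Big]\le\frac1{32}+\frac{\rho^-}{4\lambda}.$$
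The last term accounts for any exploration beyond the fair policy, by any agent in $S$.

If $\rho^->\lambda/8$, we are done. Otherwise Pinsker's inequality shows that $P^-$ and $P^+$ are within total variation distance $1/4$.

Fix $(t,i)$ and condition on its pool being hard. This event is independent of the past and of the other pools, so the laws of $p_t^i$ under the two signs are still within distance $1/4$. Hence the two probabilities that $p_t^i$ lies on the wrong side of $(p_i^-+p_i^+)/2$ sum to at least $3/4$. Each such error costs at least $g_i$. Therefore
$$\frac{\rho^-+\rho^+}2\ge\frac38\,qn\sum_{i\in S}g_i=\frac{3\lambda}{256}\ge\frac{\Phi_S(n)}{200}.\qquad∎$$

### Proof of Theorem 1

Draw the signs independently and uniformly. We give two constructions, each with $d-1\ge d/2$ disjoint blocks. Block $j$ uses coordinate $j$, and all pools outside the blocks are idle. The pools are drawn in advance, so an average lower bound yields a fixed instance.

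First, use blocks of length $\lfloor T/d\rfloor\ge T/(2d)$ and apply Lemma 4 with $S=M$. By Lemma 1(d), the total regret is at least $d\,\Phi_M(T/d)/800$.

Second, let $b=\max\{1,\lfloor T/(d+R)\rfloor\}\ge T/(2(d+R))$. We claim there are $d-1$ disjoint blocks of length $b$, each inside one epoch. This is clear if $b=1$. Otherwise, cutting each epoch into blocks leaves fewer than $b$ unused rounds per epoch. So there are at least $T/b-(R+1)\ge d-1$ blocks.

No messages pass during these blocks. Lemma 4 therefore applies with $S=\{i\}$ to all agents at once, with their pools drawn independently. The total regret is at least $d\sum_i\Phi_i(T/(d+R))/800$.

The larger of the two bounds is at least $m\Psi/1600$. ∎

### Proof of Theorem 2

*Step 1: one copy of PLAY$(\lambda)$.* Suppose the copy can be called on a fixed list $\mathcal L$ of pairs $(t,i)$, and its state is updated between batches. Assume two conditions.

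- Given the past, the calls in a batch are independent, with expected total charge at most $\lambda H$.
- The times and actions of probes depend only on the pools and the coins $U$.

We claim that
$$\mathbb E[\text{charge}]\le2\lambda(2+H)D,\qquad\mathbb E[\text{regret}]\le C\sum_{(t,i)\in\mathcal L}\alpha_i(\lambda)+C\lambda(2+H)D.\tag{7}$$

A probe has charge $1=\lambda\|z\|^2_{A^{-1}}\ge\lambda\|z\|^2_{V^{-1}}$. The charge of a Serve call is the conditional mean of $\lambda\|z\|^2_{V^{-1}}$. So Lemma 3 applies to both $V$ and $A$. It bounds the expected number of probes and the expected Serve charges by $\lambda(2+H)D$ each. This proves the first part of (7).

A probe has regret at most $2$, and a Skip call has regret at most $2<8\alpha_i(\lambda)$. For Serve calls we use Lemma 2. Projection onto $J$ only reduces errors, so by Lemma 3 its second term totals at most $C\lambda(2+H)D$ in expectation.

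It remains to bound the first term of Lemma 2. If $\lambda\le1$, then $\bar\mu_a=0$ and each exponential is at most $e^2$. If $\lambda>1$, condition on the coins. This fixes $A$ and the probe vectors $z_s$, while the probe residuals $\zeta_s$ remain independent and 1-sub-Gaussian.

A Serve call requires $\lambda\|x\|^2_{A^{-1}}\le1$ for every context in the pool, which is now a deterministic condition. For such an $x$,
$$x\cdot(\bar\theta-\theta^*)=-\tfrac1d\,x^\top A^{-1}\theta^*+\sum_s(x^\top A^{-1}z_s)\,\zeta_s .$$
Since $A\succeq I/d$ and $\|\theta^*\|_2\le\sqrt d$, the first term has absolute value at most $\|x\|_{A^{-1}}\le\lambda^{-1/2}$. The sum is sub-Gaussian with variance proxy at most $\|x\|^2_{A^{-1}}\le1/\lambda$. Hence $\mathbb E\,e^{2\sqrt\lambda|\bar\mu_a-\mu_a|}\le2e^4$.

Bound the indicator of a Serve call by the indicator of the deterministic condition. As $\nu$ is deterministic, each pair in $\mathcal L$ contributes at most $C\alpha_i(\lambda)$. This proves (7).

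A copy run by one agent and updated after each call satisfies both conditions with $H=1$, since every charge is at most $\lambda$.

*Step 2: no communication.* By (7) and Lemma 1(e), agent $i$ running alone has expected regret at most
$$CD\,\Phi_i(T/D).\tag{8}$$
If $R+1<d$, then $T/D\le2T/(d+R)$, and the theorem follows from Lemma 1(d). Assume from now on that $R+1\ge d$.

*Step 3: the shared copy.* Take the epochs as batches and let $\mathcal L$ contain all pairs. A call of charge $c$ is made with probability $q=\min\{1,r_i/c\}$, where $q=1$ if $c=0$. Thus $qc\le r_i$. By Lemma 1(e), the expected charge of an epoch is at most $n\sum_ir_i\le\sum_i\lambda_i$. So we may take $\lambda H=\sum_i\lambda_i$.

A probe is made exactly when case 2 of Algorithm 1 applies and $U\le r_i$. By induction over epochs, probes depend only on pools and coins. Lemma 1(e) also gives $T\sum_i\alpha_i(\lambda)\le\lambda D$. By (7), the expected charge and the expected regret of the shared copy are both at most $CD(\lambda+\sum_i\lambda_i)$.

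*Step 4: the local copies.* Condition on all coins and the entire run of the shared copy. This fixes the $N_i$ rounds given to agent $i$'s local copy and reveals nothing about their noise. By (7), that copy has expected regret at most $Cr_i\,\mathbb EN_i+C\lambda_iD$.

In every round $r_i(1-q)\le qc$, because either $q=1$ or $qc=r_i$. Summing shows that $\sum_ir_i\,\mathbb EN_i$ is at most the expected charge of the shared copy. Altogether,
$$m\,\mathbb E\,FR\le CD\Big[\Phi_M(T/D)+\sum_i\Phi_i(n)\Big].$$
Finally, $D\ge d$ and $n\le2T/(R+1)\le4T/(d+R)$. Lemma 1(d) completes the proof. ∎

### Proof of Corollary 1

Part (i) follows from Lemma 1(f).

(ii) Suppose $F$ is continuous and positive. Inequality (1) holds automatically when $\lambda(v-u)^2\ge1$, so uniform continuity gives $\alpha(\lambda)\to0$ as $\lambda\to\infty$. The bound (8) equals $C\inf_\lambda\{\lambda D+T\alpha(\lambda)\}$, which is then $o(T)$.

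Conversely, if $F$ has a jump, pairs approaching it from both sides keep $\alpha(\lambda)$ above a positive constant. If $F$ vanishes somewhere, then $\Gamma=0$, and arbitrarily close pairs with $f(u)=0<f(v)$ give $\alpha\equiv1$. In either case Theorem 1 gives linear regret.

(iii) By Lemma 1(d) and (f), $\Psi=O(\sqrt T)$ exactly when every $\Phi_i(n)=O(\sqrt n)$. This is equivalent to $\alpha_i(\lambda)\le c/\lambda$ for some constant $c$ and all $\lambda$. One direction follows from the definition of $\Phi_i$. For the other, if $\Phi_i(n)\le c'\sqrt n$, then Lemma 1(e) gives $\alpha_i(2c'\sqrt n)\le2c'/\sqrt n$.

Minimizing over $\lambda$ in (1), the condition becomes
$$f(v)-f(u)\le2\sqrt{c\,f(v)F(v)}\,(v-u)\qquad\text{for all }u\le v .$$
If $\Gamma>0$, then $F$ lies between positive constants. Moreover $(f(v)-f(u))/\sqrt{f(v)}$ is within a factor two of $\sqrt{f(v)}-\sqrt{f(u)}$. So the condition says that $\sqrt f$ is Lipschitz. If $\Gamma=0$, it reads $1-f(u)/f(v)\le2\sqrt c\,(v-u)$. By subdividing $[u,v]$, this says that $\ln f$ is Lipschitz. ∎

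### Proof of Theorem 3

If $R+1<d$, nothing is sent and both claims are immediate. So assume $R\ge d-1\ge1$. Put $N=mRd\Lambda$, so that $\lambda\ge2C_0N^3/\epsilon^2\ge2$.

*Privacy.* Every shared sample has $\|z'\|_2\le1$, by the scaling in Probe and the condition for Serve. So one record contributes a vector of norm at most $2$ to a message.

Fix the earlier messages and the sampling randomness. The shared state is frozen within an epoch, and the local copies never affect it. Replacing a record therefore changes only its own contribution to one message, by norm at most $4$.

For $\epsilon<1$, Gaussian noise of standard deviation exceeding $s\sqrt{2\ln(1.25/\delta)}/\epsilon$ makes a statistic of Euclidean sensitivity $s$ $(\epsilon,\delta)$-differentially private [18, Theorem A.1]. So that message is private. All later messages and the other agents' actions are computed from it, the other messages, unchanged records and fresh randomness. This proves Definition 3.

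*Good events.* With probability at least $1-1/(mT)$, no reward is truncated. We may therefore analyze the algorithm without truncation, at a cost of $2$ in total regret. Let $A,V,\bar\theta,\hat\theta$ be the exact statistics of the shared samples actually collected. Each of the following holds with probability at least $1-1/(mT)$.

1. The Euclidean norms of the noise in all messages sum to at most $W=CN/\epsilon$. Indeed, there are at most $mR$ messages with at most $4d^2$ entries each, and by a union bound every noise entry has magnitude at most $C\Lambda/\epsilon$.
2. There are at most $CN\lambda$ probes. Each probe needs $U\le r_i$, so a Chernoff bound gives at most $2T\sum_ir_i+\ln(mT)$ of them. Also $Tr_i\le(R+1)\lambda_i$ and $\lambda_i\le2\Phi_M(T)\le D\lambda$.
3. At all times, $\|\hat\theta-\theta^*\|_V^2\le CD$ and $\|\bar\theta-\theta^*\|_A^2\le CD$. This follows from [17, Theorem 2]: for ridge parameter $\kappa$ and regularized Gram matrix $X$, with probability $1-p$ the error in $X$-norm never exceeds $\sqrt{\ln(\det X/\kappa^d)+2\ln(1/p)}+\sqrt\kappa\,\|\theta^*\|_2$.

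We have $\|\theta^*\|_A^2\le1+\#\text{probes}$. So on these events both $\|\hat\theta\|_A^2$ and $\|\bar\theta\|_A^2$ are at most $CN\lambda$.

*The noise is negligible.* Let $X$ be $A$ or $V$, with exact estimate $\theta_X$ and noisy estimate $\tilde\theta_X$. We show by induction that on these events, at the start of each epoch,
$$\tfrac12X\preceq\tilde X\preceq2X,\qquad\|\tilde\theta_X-\theta_X\|_X\le1.\tag{9}$$
All earlier scaling matrices satisfy $\tilde A_{\rm old}\preceq2A_{\rm old}\preceq2A$. So the accumulated matrix noise $E$ and vector noise $h$ satisfy
$$\pm E\preceq(2W/\lambda)A,\qquad\|h\|_{A^{-1}}\le BW\sqrt{2/\lambda}.$$
Since $2W/\lambda\le1/2$ and $A\preceq X$, the first part of (9) follows. Next, $\tilde\theta_X-\theta_X=\tilde X^{-1}(h-E\theta_X)$, so for large $C_0$,
$$\|\tilde\theta_X-\theta_X\|_X\le2\|h\|_{A^{-1}}+\frac{4W}\lambda\|\theta_X\|_A\le CW\sqrt{N/\lambda}\le1 .$$

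*Regret.* Stop the analysis at the first epoch that begins with (9) false, treating later batches as empty. This happens with probability at most $3/(mT)$, so it costs at most $C\le C\lambda$. Before that epoch, Step 1 in the proof of Theorem 2 changes in three places.

- Probes have $\lambda\|z\|^2_{A^{-1}}\in[1/2,2]$, and Serve charges are within a factor two of their values under $V$. So Lemma 3 applies with $2H$, and the expected charge is at most $C\lambda(2+H)D$.
- The squared prediction error at $x$ is at most $2(x\cdot(\hat\theta-\theta^*))^2+2\|x\|^2_{V^{-1}}$. Lemma 3 bounds both sums.
- Probes are determined by the pools, the coins and the noise added to the probe matrices. Condition on all three. A Serve call requires $\lambda\|x\|^2_{A^{-1}}\le2$, and then $|\bar\mu_a-\mu_a|\le|x\cdot(\bar\theta-\theta^*)|+\sqrt{2/\lambda}$. The exponential moment is again at most $C$.

Thus (7) holds with larger constants, and Steps 3 and 4 apply as before. ∎

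### Proof of Proposition 1

(a) Here $\alpha(\lambda)=\sup_\Delta(1-e^{-\eta\Delta}-\lambda\Delta^2)\le\min\{1,\eta^2/\lambda\}$. Taking $\Delta=\frac14\min\{1/\eta,\eta/\lambda\}$ gives $\alpha(\lambda)\ge\frac1{16}\min\{1,\eta^2/\lambda\}$.

Let $Q=\sum_{i\in S}\eta_i^2$ and $\bar\eta=\max_{i\in S}\eta_i$. Then $\Phi_S(n)\le2\sqrt{nQ}$ for all $n$. Now suppose $n\ge\bar\eta^2$. For $\lambda\ge\bar\eta^2$, the expression defining $\Phi_S$ is at least $\lambda+nQ/(16\lambda)\ge\sqrt{nQ}/2$. For smaller $\lambda$, it is at least $nQ/(16\bar\eta^2)\ge\sqrt{nQ}/16$. Substitute into $\Psi$.

(b) Here $F\in[1/2,3/2]$ and $v^p-u^p\le\max\{p,1\}v^{p-1}\Delta$. For $\lambda\ge1$ it follows that
$$v^p-u^p-\lambda v^p\Delta^2\le\min\{v^p,\,C_pv^{p-2}/\lambda\}\le C_p\lambda^{-\min\{p,2\}/2}.$$
This order is attained at $(u,v)=(0,(2\lambda)^{-1/2})$ if $p\le2$, and at $(1-\frac1{2\lambda},1)$ if $p\ge2$. Hence $\Phi_S(n)\asymp(|S|n)^\kappa$ for $n\ge1/2$, which covers both terms of $\Psi$.

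(c) If $f\ge\gamma$, then $L\Delta-\lambda f(v)\Delta^2\le L^2/(4\lambda\gamma)$, so $\alpha(\lambda)\le L^2/(4\lambda\gamma(\gamma+\Gamma))$. In general only pairs with $\lambda\Delta^2<1$ matter, so $\alpha(\lambda)\le L/(\Gamma\sqrt\lambda)$ when $\Gamma>0$. Optimize over $\lambda$ and apply Corollary 1(i). ∎

### Proof of Theorem 4

Let $\theta^*=-e_1/2$. Every pool has one action with context $0$ and $k$ actions with context $e_1$. Take $k=\lceil e^{\eta/2}\rceil$ in (a) and $k=1$ in (b).

For a parameter with $e_1$-coordinate $\theta$, the $e_1$-actions get total probability
$$P(\theta)=\frac{kf(\theta)}{f(0)+kf(\theta)},$$
and the algorithm maximizes $\theta P(\theta)$. Suppose an agent knows of $N$ pulls of these actions and has ridge parameter $\kappa\le\beta_t$. Its confidence interval for $\theta$ has half-width $w=\sqrt{\beta_t/(\kappa+N)}$ and center
$$-\frac12+\frac\kappa{2(\kappa+N)}\in\Big[-\frac12,\,-\frac12+\frac w2\Big].$$

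Call a pull of an $e_1$-action *early* if $w>1/6$, and *late* otherwise. An early pull requires $N<36\beta_t$, and each agent knows its own pulls. So each agent makes at most $37\beta_t$ early pulls through round $t$.

Let $\tau$ be the first round with a late pull. For $t\le\tau$ we have $\kappa+N\le38m\beta_t$, and hence $w\ge2\omega$.

Suppose $t\le\tau$ and $w\le1/6$. Then the interval lies in $[-2/3,-1/4]$, and its lower end $\theta_-$ is at most $-1/2-\omega$. The chosen $\theta$ satisfies $|\theta|P(\theta)\le|\theta_-|P(\theta_-)$. Therefore
$$P(\theta)\le\tfrac83\,P(-\tfrac12-\omega).\tag{10}$$

(a) The right side of (10) is at most $6e^{-\omega\eta}$. So $\mathbb P(\tau\le T)\le6mTe^{-\omega\eta}\le1/2$. The fair probability is $P(-1/2)\ge1/2$, so each agent's regret in a round is at least $1-2P(\theta)$.

Sum over all agents and all rounds up to $\min\{\tau,T\}$. The expected number of terms is at least $mT/2$. The expected sum of $P(\theta)$ equals the expected number of pulls, which is at most $37m\beta_T+m$. Thus $\mathbb E\,FR\ge T/2-76\beta_T$.

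(b) The average merit is at least $f(0)/2\ge1/4$. The right side of (10) is zero, so no late pull ever occurs. The fair probability is $\omega/(1/2+2\omega)\ge\omega$, while each agent pulls the $e_1$-action at most $37\beta_T$ times. Thus $\mathbb E\,FR\ge2(\omega T-37\beta_T)$. ∎
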